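\documentclass[onecolumn,amsmath,amssymb,aps,prd]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lat}{\operatorname{Lat}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\head}[1]{\vspace*{0.3cm}\noindent{\bf #1}}

\begin{document}

\title{A Wigner--Dyson to Poisson front in Dyson Brownian motion\\ with independent resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ particles that perform Dyson Brownian motion on the line, with index $\beta\ge1$, coupling $D$ and no trap, and that are reset to the origin {\it independently} of each other at rate $r$. Unlike simultaneous resetting, this dynamics has no renewal structure. We determine the large $N$ limit of the local statistics in its nonequilibrium stationary state, as seen from a particle chosen at random in a mesoscopic window. The window may lie at any distance from the origin between $\epsilon\sqrt{ND/r}$ and $(\sqrt2-\epsilon)X_*$, where $X_*=\sqrt{(ND/r)\ln N}$ and $\epsilon>0$ is fixed. We prove that there is a sharp front at $X_*$: the statistics are those of the ${\rm Sine}_\beta$ process on the inner side and Poissonian on the outer side. For $\beta=2$ we also resolve the front. Across it, the local statistics converge to a one-parameter family of point processes that joins the sine process to the Poisson process, and we compute their pair correlation function exactly. In the front, level repulsion remains quadratic, the gas is not hyperuniform, and the connected pair correlation has a positive tail proportional to $(\ln x)/x^2$. The solution rests on an exact formula for the form factor of a $\beta=2$ Dyson gas that loses its particles at a constant rate, valid for any finite initial configuration.
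\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Random spectra show two standard kinds of local behavior. Independent levels form a Poisson process. The eigenvalues of large Gaussian matrices repel each other and form the much more rigid ${\rm Sine}_\beta$ process, where $\beta$ is the Dyson index \cite{AGZ,VV}. Dyson Brownian motion (DBM) gives a dynamical reason for the second behavior \cite{Dyson}. It describes diffusing particles with logarithmic repulsion, and it brings very general initial conditions to local equilibrium in a short time \cite{BEYY,LSY}. One may ask whether this local equilibrium survives when the gas is permanently driven, and what replaces it when it does not.

Stochastic resetting is one of the simplest ways to drive a system into a nonequilibrium stationary state (NESS) \cite{EM}. Following work on noninteracting particles \cite{BLMS}, Biroli, Majumdar and Schehr considered a DBM whose particles are all reset at the same instants \cite{BMS}. Their aim was to understand how resetting competes with the repulsion. They found the NESS exactly, and showed that its macroscopic observables fluctuate strongly. On the microscopic scale, however, the two effects do not compete in that model. Given the time since the last reset, the gas is a Gaussian $\beta$-ensemble, so resetting only multiplies all distances by a common random factor.

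The situation changes when each particle has its own resetting clock. The gas then never restarts as a whole, and the renewal equation is lost. Such local resetting of interacting particles has been studied mainly through density profiles and mean-field equations \cite{MR,Bressloff}. Exact results are available when the objects that are reset do not interact, as for batches of free particles \cite{batch} or the entries of a tridiagonal matrix \cite{AMP}.

In this paper we find the microscopic structure of the NESS of an untrapped DBM with independent resetting to the origin. The statistics are always taken around a randomly chosen particle of a mesoscopic window, placed away from the origin and from the far end of the density tail [see Eq.~(\ref{range})]. We obtain the following results.
\begin{itemize}
\item For every $\beta\ge1$, the gas has a core with ${\rm Sine}_\beta$ statistics and a halo with Poisson statistics. They are separated by a sharp front, whose position does not depend on $\beta$ to leading order.
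\item For $\beta=2$, the local statistics converge throughout the front. The limit depends only on the ratio $\lambda$ of the resetting rate to the local relaxation rate.
\item For $\beta=2$, the pair correlation function of this limit is explicit for all $\lambda$. It shows repulsion at short distances and an effective attraction at long distances, even though all forces are repulsive and all clocks are independent.
\end{itemize}

The closest solved problem is the Rosenzweig--Porter crossover, which is a $\beta=2$ DBM started from Poisson points and stopped at a finite time. Its pair correlation was found by Pandey, by Guhr, and by Kunz and Shapiro \cite{Pandey,Guhr,KS}. Another known crossover arises when points of the sine process are deleted once, with no further motion \cite{BP}. In our problem deletion and motion act together at all times, so the Harish-Chandra--Itzykson--Zuber formula used in Ref.~\cite{KS} no longer gives the propagator. The resulting process differs from both, since their connected pair correlations decay as $x^{-2}$ with no logarithm.

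Several of our tools come from earlier work. These are the linear equation for the difference of two coupled DBMs \cite{BEYY}, Tsai's monotonicity of the gaps \cite{Tsai}, the use of characteristics to control the resolvent \cite{HL,vSW}, and the diffusion equation for ratios of characteristic polynomials \cite{Guhr}. The main new ingredient is a family of observables that is closed under both the motion and the deletion of particles, and whose evolution can be integrated.

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:derivation} contains the proofs: a comparison principle (\ref{sec:comparison}), the exact solution (\ref{sec:exact}), the crossover process (\ref{sec:crossover}) and its pair correlation (\ref{sec:pair}), and finally the analysis of the NESS (\ref{sec:density} and \ref{sec:ness}). We conclude in Section~\ref{sec:conclusion}. The algebraic identity behind the exact solution is proved in Appendix~\ref{App}.

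\section{The model and the main results}\label{sec:model}

\subsection{The model}

\noindent{\bf DBM with independent resetting.} The positions $x_1,\dots,x_N$ evolve according to
\begin{equation}\label{DBM}
dx_i=D\sum_{j\ne i}\frac{dt}{x_i-x_j}+\sqrt{\frac{2D}{\beta}}\,dB_i\;,
\end{equation}
where the $B_i$ are independent standard Brownian motions. This is the normalization of Ref.~\cite{BMS}, without the trap. We take $\beta\ge1$, so that Eq.~(\ref{DBM}) has a unique strong solution and the particles do not collide \cite{AGZ}. In addition, each particle jumps to the origin at the times of its own Poisson process of rate $r>0$. The process has a unique stationary law (Section~\ref{sec:comparison}), which is the NESS studied here.

\head{Macroscopic density.} The density will be expressed through the Voiculescu transform $\varphi$ of the standard normal law. This is $\varphi(z)=F^{-1}(z)-z$, where $1/F$ is the Cauchy transform of that law. We use the following results of Refs.~\cite{BBLS,HU}. The function $\varphi$ is analytic on $\{\im z\ge0\}\setminus\{0\}$, where it satisfies
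\begin{equation}\label{phi}
\varphi\varphi'+\varphi=\frac1z\;,\qquad \varphi(z)=\frac1z+O(|z|^{-3})\quad(z\to\infty)\;.
\end{equation}
For $\im z>0$ one has $\varphi(z)=\int\varrho(y)\,dy/(z-y)$. Here $\varrho$ is an even probability density, positive and decreasing on $(0,\infty)$, with
\begin{equation}\label{tail}
\varrho(y)=O\big(\sqrt{\ln(1/y)}\big)\quad(y\to0^+)\;,\qquad
\varrho(y)\sim\frac{y^2e^{-y^2/2}}{e\sqrt{2\pi}}\quad(y\to\infty)\;.
\end{equation}
The number of particles per unit length will turn out to be
\begin{equation}
\rho_N(x)=\sqrt{\frac{Nr}{D}}\;\varrho\Big(x\sqrt{\frac{r}{ND}}\Big)\;.
\end{equation}

\head{Local statistics.} Fix $0<\epsilon<1$ and consider observation points $X_N$ such that
\begin{equation}\label{range}
\epsilon\sqrt{ND/r}\le X_N\le(\sqrt2-\epsilon)X_*\;,\qquad X_*=\sqrt{\frac{ND}{r}\ln N}\;.
\end{equation}
Negative positions follow by symmetry. The upper limit is natural, because the total mass of $\rho_N$ beyond $(\sqrt2+\epsilon)X_*$ tends to zero. We use the window
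\begin{equation}
W_N=[X_N,\;X_N+L_N/\rho_N(X_N)]\;,\qquad L_N=e^{\sqrt{\ln N}}\;,
\end{equation}
which holds about $L_N$ particles. Order the particles of the NESS as $x_{(1)}<\dots<x_{(N)}$, and choose $x_{(J)}$ uniformly among those in $W_N$. We denote by $Q_N$ the law of the unfolded configuration
\begin{equation}
\xi_k=\rho_N(X_N)\,\big(x_{(J+k)}-x_{(J)}\big)\;,\qquad k\in\mathbb Z\;.
\end{equation}
Undefined entries are set to zero.

Convergence of such laws means weak convergence on $\mathbb R^{\mathbb Z}$. We metrize it by the bounded-Lipschitz distance $d$ associated with the metric $\sum_k2^{-|k|}\min(1,|\xi_k-\xi_k'|)$. We write $\Sigma_\beta$ and $\Poi$ for the ${\rm Sine}_\beta$ and Poisson processes of unit density, seen from a typical point (their Palm laws).

\subsection{Main results}

\noindent{\bf The front.} Our first result holds for all $\beta\ge1$.

\begin{theorem}\label{thm:front}
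Let $\beta\ge1$, let $X_N$ satisfy (\ref{range}), and let $N\to\infty$. If $X_N\le(1-\epsilon)X_*$, then $Q_N\to\Sigma_\beta$. If $X_N\ge(1+\epsilon)X_*$, then $Q_N\to\Poi$.
\end{theorem}

\head{The crossover.} A DBM of density $\rho$ relaxes locally at a rate of order $D\rho^2$. The natural control parameter is therefore
\begin{equation}
\lambda_N=\frac{r}{D\rho_N(X_N)^2}\;.
\end{equation}

\begin{theorem}\label{thm:crossover}
Let $\beta=2$. There are laws $\Pi_\lambda$, depending continuously on $\lambda\in[0,\infty]$, with $\Pi_0=\Sigma_2$ and $\Pi_\infty=\Poi$, such that
\begin{equation}
d(Q_N,\Pi_{\lambda_N})\to0
\end{equation}
for every sequence $X_N$ satisfying (\ref{range}). Under $\Pi_\lambda$ the gaps form a stationary sequence of mean one.
\end{theorem}

By Eq.~(\ref{tail}), this gives the shape of the front. For fixed $s\in\mathbb R$,
\begin{equation}
\frac{rX_N^2}{ND}=\ln N+2\ln\ln N+s\qquad\Longrightarrow\qquad Q_N\to\Pi_\lambda\quad\text{with}\quad\lambda=2\pi e^{2+s}\;.
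\end{equation}
Its width is thus of order $X_*/\ln N$.

\head{Pair correlation.} The pair correlation function of $\Pi_\lambda$ is defined by $R_\lambda(x)\,dx=\E\sum_{k\ne0}\delta_{\xi_k}(dx)$.

\begin{theorem}\label{thm:pair}
For $0<\lambda<\infty$,
\begin{equation}\label{R}
R_\lambda(x)=x\int_0^\infty m_\lambda(q)\sin(qx)\,dq\;,
\end{equation}
where
\begin{equation}\label{m}
m_\lambda(q)=\frac1{\pi i}\int_{1-i\infty}^{1+i\infty}\frac{d\theta}{\theta^3}
\exp\left[\theta-\frac{q^2}{\lambda}\,\Phi\Big(\frac{\lambda\theta}{2\pi q}\Big)\right],\qquad
\Phi(v)=\frac{v^2\ln v}{(v-1)^2}-\frac{v}{v-1}\;.
\end{equation}
The function $R_\lambda$ is entire. With $c_\lambda=\int_0^\infty q\,m_\lambda(q)\,dq>0$, it behaves as
\begin{equation}\label{asymp}
R_\lambda(x)=
\begin{cases}
c_\lambda x^2+O(x^4)\;,&x\to0\;,\\[4pt]
1+\dfrac{2\ln|x|}{\lambda x^2}+O(x^{-2})\;,&|x|\to\infty\;.
\end{cases}
\end{equation}
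The form factor $S_\lambda(q)=1+\int(R_\lambda(x)-1)e^{iqx}dx$ equals $1+\pi m_\lambda'(|q|)$, and $S_\lambda(0)=1$.
\end{theorem}

For comparison, the sine process is given by Eq.~(\ref{R}) with $m_0(q)=(1-q/2\pi)_+^2$, and it has $S_0(0)=0$. Any $\lambda>0$ therefore destroys hyperuniformity. It also removes the kink of the form factor at $q=2\pi$ and reverses the sign of the tail. The quadratic level repulsion, on the other hand, persists for every finite $\lambda$.

\section{Derivation of the results}\label{sec:derivation}

The proofs follow a simple picture. The repulsion carries particles away from the origin. An observer who moves with this current sees particles disappear and never sees one arrive. We first study such an evaporating gas and solve it for $\beta=2$. We then show that it describes the NESS.

By rescaling space and time we set $r=D=1$. The letter $C$ denotes constants that may change from line to line. For random quantities, $o(\cdot)$ is meant in probability.

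\subsection{Comparison of two gases}\label{sec:comparison}

An {\it evaporating gas} of rate $\lambda\ge0$ is a finite system that obeys Eq.~(\ref{DBM}) and in which each particle is removed independently at rate $\lambda$. A {\it block} is a set of initially consecutive particles inside a possibly larger finite system. Its members leave it independently at rate $\lambda$, by removal or by resetting, and no other particle ever lies between two surviving members. The force $F(x)=\sum_{k\ \rm outside}(x-x_k)^{-1}$ is then decreasing on the interval spanned by the block. The {\it length} of the block is the length of this interval.

Let $x$ be a block, labeled in increasing order. Let $y$ be an evaporating gas with the same ordered labels, Brownian motions and lifetimes. The difference $u=y-x$ satisfies
\begin{equation}\label{linear}
\dot u_i=\sum_{k\ne i}c_{ik}(u_k-u_i)-F(x_i)\;,\qquad c_{ik}=\frac1{(x_i-x_k)(y_i-y_k)}>0\;,
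\end{equation}
and a coordinate is deleted at each removal. Let $U_t$ be the propagator of this linear equation without the term $F$. We write $\TV(u)=\sum_i|u_{i+1}-u_i|$, where $i$ and $i+1$ are consecutive survivors. The next lemma is a linear form of the monotonicity found in Ref.~\cite{Tsai}.

\begin{lemma}\label{lem:mono}
The propagator between any two times increases neither $\|u\|_\infty$ nor $\TV(u)$, and it maps nondecreasing vectors to nondecreasing vectors. Moreover, $u(t)=U_tu(0)+f(t)$ with $f_i(t)$ nondecreasing in $i$. In particular, if the gaps of $x$ are initially at most those of $y$, they remain so.
\end{lemma}

\begin{proof}
Without $F$, the maximum of $u$ cannot increase and its minimum cannot decrease. The increments $\delta_i=u_{i+1}-u_i$ obey
\begin{equation*}
\dot\delta_i=-\gamma_i\delta_i+\sum_{k>i+1}(c_{i+1,k}-c_{ik})(u_k-u_{i+1})+\sum_{k<i}(c_{ik}-c_{i+1,k})(u_i-u_k)\;,
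\end{equation*}
with $\gamma_i=2c_{i,i+1}+\sum_{k>i+1}c_{ik}+\sum_{k<i}c_{i+1,k}$. Both sums are combinations of the other $\delta_j$ with positive coefficients. Hence nonnegative increments stay nonnegative, and deletions also preserve this. Every vector is a difference of two nondecreasing vectors whose ranges add up to its total variation, so $\TV$ cannot increase. Finally, $-F(x_i)$ is nondecreasing in $i$, and Duhamel's formula gives the claim on $f$.
\end{proof}

Equation~(\ref{linear}) also gives the existence and uniqueness of the NESS. Drive two ordered copies of the resetting gas by the same Brownian motions, and reset the same rank in both. Between resets $\sum_i|u_i|$ does not increase, because $c_{ik}=c_{ki}$. A reset cancels a uniformly chosen term, and reordering does not increase the sum. Thus $\E\sum_i|u_i|$ decays at least as fast as $e^{-t}$, and the dynamics is a strict contraction in Wasserstein distance.

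\begin{lemma}\label{lem:disp}
In an evaporating gas of $k$ particles, the probability that some particle moves by more than $a$ before time $T$ is at most $2k^2e^{-a^2/(4kT)}$.
\end{lemma}

\begin{proof}
We have $\theta(e^{\theta x}-e^{\theta y})/(x-y)\le\theta^2(e^{\theta x}+e^{\theta y})/2$. For $k$ particles obeying Eq.~(\ref{DBM}), It\^o's formula then gives
\begin{equation}\label{expdrift}
\text{drift of }\sum_je^{\theta x_j}\;\le\;\frac{k+1}2\,\theta^2\sum_je^{\theta x_j}\;.
\end{equation}
For $\theta>0$ the same bound holds for the sum over survivors $j\le i$, since the other particles push these to the left. So $e^{-k\theta^2t}\sum_{j\le i}e^{\theta x_j}$ is a supermartingale. Apply the maximal inequality with $\theta=a/(2kT)$, and sum over $i$ and the two directions.
\end{proof}

We now show that a block forgets both its initial condition and its surroundings. Given $\lambda$, $T$ and an integer $K$, put $\rho_0=e^{\lambda T}$ and $L=K/\rho_0$. Start an evaporating gas from the lattice $y_i=i/\rho_0$, $0\le i\le K$. We denote by $\Lat(\lambda,T,K)$ the law of the configuration seen from a uniformly chosen survivor at time $T$.

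\begin{proposition}\label{prop:memory}
Consider a sequence of parameters $(\lambda,T,K,n)$, where $n$ divides $K$, and particles $x_0<\dots<x_K$ that form a block during $[0,T]$ with probability tending to one. Assume that
\begin{itemize}
\item[(a)] $L\to\infty$ and $KT\ln K=o(L^2)$;
\item[(b)] either $n/\rho_0\to0$, or else $\rho_0\le2$ and $n^3/T\to0$;
\item[(c)] $\sum_{0\le j<K/n}\big|\rho_0\big(x_{(j+1)n}(0)-x_{jn}(0)\big)-n\big|=o(K)$;
\item[(d)] the length of the block at time $T$ is at least $L-o(L)$.
\end{itemize}
Then the law of the configuration seen from a uniformly chosen survivor of the block at time $T$ is at distance $o(1)$ from $\Lat(\lambda,T,K)$.
\end{proposition}

\begin{proof}
Couple $x$ with the lattice gas $y$. Let $\tilde x$ be the image of $x(0)$ under the piecewise affine map that sends each $x_{jn}(0)$ to $jn/\rho_0$. Lemma~\ref{lem:mono} gives
\begin{equation*}
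u(t)=e(t)+b(t)+f(t)\;,\qquad e(t)=U_t\big(y(0)-\tilde x\big)\;,\quad b(t)=U_t\big(\tilde x-x(0)\big)\;.
\end{equation*}
Uniformly in $t$, we have $\|e(t)\|_\infty\le n/\rho_0=o(L)$, and $\TV(b(t))=o(L)$ by (c). By (a) and Lemma~\ref{lem:disp}, the length of $y$ stays below $L+o(L)$. The same holds for $x$, because $f$ is nondecreasing.

The difference between the last and the first coordinate of $u(T)$ is the difference of the two lengths. By (d) it is $o(L)$. Since $f(T)$ is nondecreasing, we get $\TV(f(T))=o(L)$.

It remains to treat $e$. In the first case of (b), $\|e(T)\|_\infty\to0$. In the second case, we note that $\sum_ie_i^2$ does not increase at deletions, and that between them
\begin{equation*}
\frac{d}{dt}\sum_ie_i^2=-2\sum_{i<k}c_{ik}(e_i-e_k)^2\;.
\end{equation*}
So there is a time $t\le T$ at which $\sum_ic_{i,i+1}(e_{i+1}-e_i)^2\le CLn^2/T$. The gaps of $x$ and those of $y$ each add up to at most $2L$. H\"older's inequality with three factors gives, at that time,
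\begin{equation*}
\TV(e)\le(2n)^{1/3}\sum_i|e_{i+1}-e_i|^{2/3}\le(2n)^{1/3}\Big(\frac{CLn^2}{T}\Big)^{1/3}(2L)^{2/3}=o(L)\;.
\end{equation*}
This bound persists until time $T$.

In both cases $\sum_i\min(1,|u_{i+1}-u_i|)=o(L)$ at time $T$. There are $L+o(L)$ survivors. Hence any fixed number of gaps around a uniformly chosen survivor agree in $x$ and $y$ up to $o(1)$.
\end{proof}

\begin{lemma}\label{lem:eq}
If (a) holds, $n\to\infty$, $n^3/T\to0$ and $\lambda KT\to0$, then $\Lat(\lambda,T,K)\to\Sigma_\beta$.
\end{lemma}

\begin{proof}
With probability tending to one, no particle is removed. The initial lattice is within $\lambda KT$ of the integer lattice. By Lemma~\ref{lem:mono} we may therefore take $\lambda=0$.

We use two known facts about the Gaussian $\beta$-ensemble of size $N'$, scaled to unit density at its center. First, around any points at distance $o(N')$ from the center, it converges to the ${\rm Sine}_\beta$ process \cite{VV}. Second, the number of its points in an interval of length $a$ differs from the semicircle prediction by at most $C\sqrt{\ln(2+\min(a,N'))}$ in $L^2$ \cite{NV}. The second fact lets us replace a window of ranks by an interval, and gives the uniform integrability needed to sum over its points. It follows that the configuration seen from a point of uniform rank in $[N'/2,N'/2+N'^{3/4}]$ converges to $\Sigma_\beta$, and that $\xi_n/n\to1$ in $L^1$ under $\Sigma_\beta$.

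A DBM started at the origin is a scaled Gaussian $\beta$-ensemble at all times \cite{BMS}. It has unit central density at time $N'/\pi^2$. At that time take the block of $K+1$ particles that begins at such a random rank, and follow it for a time $T$. If $N'$ grows fast enough, then (c) and (d) hold, and the final law tends to $\Sigma_\beta$. Proposition~\ref{prop:memory} concludes the proof.
\end{proof}

\subsection{Exact solution of the evaporating gas}\label{sec:exact}

In Sections~\ref{sec:exact}--\ref{sec:pair} we take $\beta=2$ and $\lambda>0$. Consider a finite configuration and $n\ge2$. On the hyperplane $k_1+\dots+k_n=0$, take the measure
\begin{equation*}
(2\pi)^{1-n}\sum_{j_1,\dots,j_n\ \rm distinct}e^{i(k_1x_{j_1}+\dots+k_nx_{j_n})}\,dk_1\cdots dk_{n-1}\;.
\end{equation*}
Let $\mu_n$ be its image under $k\mapsto a=\frac12\sum_l|k_l|$. Our observables are
\begin{equation}
M_n(q)=\int_0^q\Big(1-\frac aq\Big)^{n-2}\mu_n(da)\;,\qquad q>0\;.
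\end{equation}
They are smooth symmetric functions of the positions, bounded together with their derivatives. The first one gives the form factor, since $\pi M_2'(q)=\sum_{j\ne l}e^{iq(x_j-x_l)}$.

Let $P_\eta(x)=\eta/[\pi(x^2+\eta^2)]$, whose Fourier transform is $e^{-\eta|k|}$. Then
\begin{equation}\label{An}
A_n(\eta):=\int_{\mathbb R}d\omega\sum_{j_1,\dots,j_n\ \rm distinct}\ \prod_{l=1}^nP_\eta(x_{j_l}-\omega)
=\int e^{-2\eta a}\mu_n(da)
=\frac{(2\eta)^{n-1}}{(n-2)!}\int_0^\infty e^{-2\eta q}q^{n-2}M_n(q)\,dq\;.
\end{equation}
In particular $A_2(\eta)=\sum_{j\ne l}P_{2\eta}(x_j-x_l)$.

Appendix~\ref{App} shows that the generator $\mathcal L$ of Eq.~(\ref{DBM}) acts on these observables as
\begin{equation}\label{hierarchy}
\mathcal LM_n=-q^2M_n-\frac{2\pi q^2}{n+1}\,\partial_qM_{n+1}\;.
\end{equation}
Removals add the term $-n\lambda M_n$, because each summand of $M_n$ involves exactly $n$ particles. The resulting hierarchy can be solved.

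\begin{proposition}\label{prop:exact}
Start the evaporating gas from any finite configuration, with associated measures $\mu_m$. Then at time $t$
\begin{equation}\label{solution}
\E M_n(q)=\sum_{m\ge n}\int_0^q\mathcal K_{n,m}(t,q,a)\,\mu_m(da)\;,
\end{equation}
where, integrating over a large circle,
\begin{equation}\label{kernel}
\mathcal K_{n,m}=\frac{n!}{m!}\oint\frac{d\theta}{2\pi i\,\theta^{n+1}}\,(\theta e^{-\lambda t})^m(1-ay_t)^{m-2}
\exp\Big(-\int_0^t\frac{d\tau}{y_\tau^2}\Big)\;,\qquad
y_\tau=\frac1q+\frac{2\pi(e^{\lambda\tau}-1)}{\lambda\theta}\;.
\end{equation}
\end{proposition}

\begin{proof}
In the variable $y=1/q$, Dynkin's formula gives
\begin{equation}\label{hier2}
\partial_t\E M_n=-(y^{-2}+n\lambda)\,\E M_n+\frac{2\pi}{n+1}\,\partial_y\E M_{n+1}\;.
\end{equation}
The observable $M_n$ vanishes when $n$ exceeds the number of particles. The system is thus triangular, and its solution is unique.

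The vector field $\mathcal X=(2\pi/\theta)\partial_y-\lambda\theta\partial_\theta$ satisfies $\mathcal Xy_\tau=\partial_\tau y_\tau$ and $\mathcal X(\theta e^{-\lambda t})=\partial_t(\theta e^{-\lambda t})$. Hence $\mathcal X\int_0^ty_\tau^{-2}d\tau=y_t^{-2}-y^{-2}$. The product of the last three factors in the integrand of Eq.~(\ref{kernel}) is therefore annihilated by $\partial_t-\mathcal X+y^{-2}$. Taking its Laurent coefficients in $\theta$, we see that $(\mathcal K_{n,m})_{n\ge2}$ solves Eq.~(\ref{hier2}) for each $m$ and $a$.

The integrand is $O(\theta^{m-n-1})$ at infinity, so $\mathcal K_{n,m}=0$ for $n>m$. At $a=q$ it is $O(\theta^{1-n})$, so $\mathcal K_{n,m}(t,q,q)=0$ for $n\ge3$. Thus the derivative $\partial_y$ in Eq.~(\ref{hier2}) produces no boundary term when applied to Eq.~(\ref{solution}). Finally, $\mathcal K_{n,m}=\delta_{nm}(1-a/q)^{n-2}$ at $t=0$.
\end{proof}

The exponential in Eq.~(\ref{kernel}) has a probabilistic meaning. With $u=e^{\lambda\tau}-1$ we find
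\begin{equation}\label{PhiT}
\int_0^T\frac{d\tau}{y_\tau^2}=\frac{q^2}{\lambda}\Phi_T\Big(\frac{\lambda\theta}{2\pi q}\Big)\;,\qquad
\Phi_T(v)=\int_0^{e^{\lambda T}-1}\frac{v^2}{(v+u)^2}\,\frac{du}{1+u}=\E\,\frac{v\,\mathsf u}{v+\mathsf u}\;.
\end{equation}
Here the random variable $\mathsf u$ exceeds $u$ with probability $1/(1+u)$ for $u<e^{\lambda T}-1$, and never exceeds $e^{\lambda T}-1$. Since $vu/(v+u)=\int_0^\infty(1-e^{-vs})u^2e^{-us}ds$, there is a compound Poisson variable $\Xi_{q,T}\ge0$ such that
\begin{equation}\label{Xi}
\exp\Big(-\int_0^Ty_\tau^{-2}d\tau\Big)=\E\,e^{-\theta\,\Xi_{q,T}}\qquad(\re\theta>0)\;.
\end{equation}

\head{Poisson initial condition.} Fix $\lambda$ and $T$. Let $h$ be smooth, with ${\bf 1}_{[0,1]}\le h\le{\bf 1}_{[-\delta,1+\delta]}$. We start from a Poisson process of intensity $\rho_0h(x/L)$, where $\rho_0=e^{\lambda T}$, and let $L\to\infty$.

The measure $\E\mu_m$ is the image of $(2\pi)^{1-m}(\rho_0L)^m\prod_l\hat h(Lk_l)\,dk_1\cdots dk_{m-1}$. So $L^{-1}\E\mu_m$ has total variation at most $C^m$ and total mass $\rho_0^m\int h^m$, and it concentrates at $a=0$. On a circle $|\theta|=Cq$ with $C$ large, we have $|qy_\tau-1|\le1/2$. This gives $\re y_\tau^{-2}\ge0$ and $|1-ay_T|\le1$ for $a\le q$, and hence $|\mathcal K_{n,m}|\le n!\,(Cq)^{m-n}/m!$. It follows that $|L^{-1}\E M_n(q)|\le Ce^{Cq}$ at time $T$. Dominated convergence in Eq.~(\ref{solution}) yields
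\begin{equation}\label{poisson}
\lim_{L\to\infty}\frac{\E M_n(q)}L
=\int dx\;n!\oint\frac{d\theta}{2\pi i\,\theta^{n+1}}\exp\Big(h(x)\theta-\int_0^T\frac{d\tau}{y_\tau^2}\Big)
=\int dx\;\E\big(h(x)-\Xi_{q,T}\big)_+^n\;.
\end{equation}
In the last step we opened the circle into a vertical line, which is allowed because the singularities lie in a bounded part of $(-\infty,0]$, and we used Eq.~(\ref{Xi}). As a check, take $n=2$, $h(x)=1$ and $\lambda\to0$ in the contour integral. The substitution $\theta=2\pi qT(z-1)$ and a derivative in $q$ then give the Rosenzweig--Porter form factor, Eq.~(4.8) of Ref.~\cite{KS}.

For large $\eta$ we may insert Eq.~(\ref{poisson}) into Eq.~(\ref{An}). This gives
\begin{equation}\label{Alimit}
\lim_{L\to\infty}\frac{\E A_n(\eta)}L=\int dx\,\frac{(2\eta)^{n-1}}{(n-2)!}\int_0^\infty e^{-2\eta q}q^{n-2}\,\E\big(h(x)-\Xi_{q,T}\big)_+^n\,dq\;\le\;1+2\delta\;.
\end{equation}
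For any fixed $\eta_0>0$ we have $|P_\eta|\le CP_{\eta_0}$, locally uniformly in the half-plane $\re\eta>0$. The analytic functions $L^{-1}\E A_n$ are therefore locally bounded there. By Vitali's theorem, Eq.~(\ref{Alimit}) holds for all $\eta>0$.

\subsection{The crossover process}\label{sec:crossover}

\noindent{\bf The infinite gas.} Take particles labeled by $\mathbb Z$, with independent exponential initial gaps of mean $e^{-\lambda T}$, and with independent Brownian motions and lifetimes. For each finite interval $I$ of labels, run the evaporating gas made of these particles only. By Lemma~\ref{lem:mono}, the distance between two given survivors decreases as $I$ grows. As in Ref.~\cite{Tsai}, its limit defines their distance in the infinite gas.

Let $\Pi_{\lambda,T}$ be the law of the configuration $(\xi_k)$ seen from particle $0$ at time $T$, given that this particle survives. Its gaps form a stationary sequence, because the construction commutes with shifts of the labels. Put $Y_\eta=\sum_{k\ne0}P_{2\eta}(\xi_k)$.

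\begin{lemma}\label{lem:reg}
Under $\Pi_{\lambda,T}$, with constants that do not depend on $\lambda$ or $T$,
\begin{gather}
\E Y_\eta=2\eta\int_0^\infty e^{-2\eta q}\,\E(1-\Xi_{q,T})_+^2\,dq\le1\;,\qquad\E Y_\eta^2\le C_\eta\;,\label{Y}\\
\E\xi_1=1\;,\qquad\E|\xi_n/n-1|\le Cn^{-1/6}\;.\label{reg}
\end{gather}
\end{lemma}

\begin{proof}
We compare with the finite gas of Eq.~(\ref{Alimit}). Its initial condition is the image, under a map that does not decrease distances, of a Poisson process of intensity $\rho_0$ on an interval of length at most $(1+2\delta)L$. By Lemma~\ref{lem:mono} its distances are at least those of the infinite gas. Hence $\E A_2\le(1+2\delta)L\,\E Y_\eta$.

Conversely, consider a particle that starts in $[0,L]$ together with its $k$ neighbors on each side. The distances within this group are at most those of the same group evolving alone. Let $L\to\infty$, and then $k\to\infty$ by monotone convergence. For $p=1,2$ we get
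\begin{equation*}
\E Y_\eta^p\le\liminf_{L\to\infty}\frac1L\,\E\sum_j\Big(\sum_{l\ne j}P_{2\eta}(x_j-x_l)\Big)^p\;.
\end{equation*}
For $p=1$ the sum is $A_2$. For $p=2$ it is at most $C_\eta\int(\sum_lP_\eta(x_l-\omega))^3d\omega\le C_\eta(A_1+A_2+A_3)$, where $A_1$ is the number of survivors. Equation~(\ref{Alimit}) with $\delta\to0$ now gives Eq.~(\ref{Y}).

Next, apply Lemmas~\ref{lem:mono} and \ref{lem:disp} to the labels between $0$ and $(1+\delta)\rho_0k$. They show that $\xi_k\le(1+2\delta)k$ with probability tending to one as $k\to\infty$. The ergodic theorem then gives $\E\xi_1\le1$. Put $\psi(\omega)=\sum_{0\le j<k}P_\eta(\omega-\xi_j)$ and $I_k=[-\sqrt k,\xi_k+\sqrt k]$. We have $\E\int\psi^2\le k(1+\frac1{2\pi\eta})$ by Eq.~(\ref{Y}), and $\int_{I_k}\psi\ge k-o(k)$. Therefore
\begin{equation}\label{var}
\frac1k\,\E\int_{I_k}(\psi-1)^2\le\frac1{2\pi\eta}+\E\xi_1-1+o(1)\;.
\end{equation}
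Since $\eta$ is arbitrary, $\E\xi_1=1$.

Divide these $k$ particles into groups of $n$. Call the $j$-th group short if $\xi_{(j+1)n}-\xi_{jn}\le(1-\delta)n$, and take $\eta=\delta^2n/16$. Extend the interval of each short group by $\delta n/4$ on both sides. If there are $s$ short groups, the union of these intervals has length at most $(1-\delta/2)ns$, and the integral of $\psi$ over it is at least $(1-\delta/4)ns$. So $\delta ns/4\le\int_{I_k}|\psi-1|$. By Eq.~(\ref{var}) and the Cauchy--Schwarz inequality, a group is short with probability at most $C\delta^{-2}n^{-1/2}$. Thus
\begin{equation*}
\E|\xi_n/n-1|=2\,\E(1-\xi_n/n)_+\le2\delta+C\delta^{-2}n^{-1/2}\;,
\end{equation*}
and we choose $\delta=n^{-1/6}$.
\end{proof}

\head{The limit $T\to\infty$.} Consider parameters that satisfy (a) and (b) of Proposition~\ref{prop:memory}, with $n\to\infty$. We claim that, for arbitrary $T'\ge T$,
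\begin{equation}\label{star}
d\big(\Pi_{\lambda,T'},\Lat(\lambda,T,K)\big)\to0\;.
\end{equation}
In the gas that defines $\Pi_{\lambda,T'}$, condition particle $0$ to be alive at time $T'-T$. Take as a block this particle and the next $K$ particles alive at that time. After dilation by $\rho_0=e^{\lambda T}$, the configuration at that time has law $\Pi_{\lambda/\rho_0^2,\,\rho_0^2(T'-T)}$, by Brownian scaling. So Eq.~(\ref{reg}) gives (c).

Each member of the block, given that it survives until $T'$, sees the law $\Pi_{\lambda,T'}$. The number of survivors is concentrated, so a uniformly chosen survivor sees this law up to $o(1)$ in total variation. Number the survivors consecutively and put $k=\lfloor\sqrt L\rfloor$. The final length is at least $k^{-1}\sum_j(x_{j+k}-x_j)$, which is at least $L-o(L)$ by Eq.~(\ref{reg}). This is (d). Only finitely many distances are involved, so we may replace the infinite gas by a large enough finite one. Proposition~\ref{prop:memory} then gives Eq.~(\ref{star}).

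For fixed $\lambda$ and $T\to\infty$, conditions (a) and (b) hold with $n=\lfloor\sqrt{\rho_0}\rfloor$ and $K$ large enough. By Eq.~(\ref{star}), the laws $\Pi_{\lambda,T}$ are Cauchy for the complete metric $d$. We define
\begin{equation}
\Pi_\lambda=\lim_{T\to\infty}\Pi_{\lambda,T}\;.
\end{equation}
The gaps of $\Pi_\lambda$ are stationary. By Fatou's lemma they satisfy the inequality in Eq.~(\ref{reg}), so their mean is one. Since $T'$ was arbitrary, Eq.~(\ref{star}) also holds with $\Pi_\lambda$ in place of $\Pi_{\lambda,T'}$.

\head{Dependence on $\lambda$.} Let $\lambda'\to\lambda\in(0,\infty)$. A dilation by $\sqrt{\lambda'/\lambda}$ turns the gas of rate $\lambda'$ into a gas of rate $\lambda$. This factor tends to one, so it does not affect (c) and (d). The proof of Eq.~(\ref{star}) thus compares $\Pi_{\lambda'}$ and $\Pi_\lambda$ with the same lattice gas, and $\Pi_{\lambda'}\to\Pi_\lambda$.

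As $\lambda\to0$, take $T=n^4$ and $K=n^6$, with $n\to\infty$ so slowly that $\lambda KT\to0$. Equation~(\ref{star}) and Lemma~\ref{lem:eq} give $\Pi_\lambda\to\Sigma_2$.

As $\lambda\to\infty$, take $T=(\ln\lambda)/(4\lambda)$, $n\sim\lambda^{1/8}$ and $K\sim\lambda^{1/2}$, so that $\rho_0=\lambda^{1/4}$. Then $KT\ln K\to0$, and by Lemma~\ref{lem:disp} all particles of the lattice gas move by $o(1)$. The survivors are obtained by keeping each point of a lattice of spacing $1/\rho_0$ with probability $1/\rho_0\to0$. Hence $\Pi_\lambda\to\Poi$. This proves the properties of the family $\Pi_\lambda$ stated in Theorem~\ref{thm:crossover}.

\subsection{Pair correlation}\label{sec:pair}

We now prove Theorem~\ref{thm:pair}. As $T\to\infty$, the function $\Phi_T$ of Eq.~(\ref{PhiT}) tends to $\Phi$, and $\Phi(0^+)=0$. Hence $\Xi_{q,T}$ converges in law to a variable $\Xi_q\ge0$, and $\re\Phi(v)\ge\Phi(\re v)\ge0$ for $\re v>0$. By Laplace inversion, Eq.~(\ref{m}) reads
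\begin{equation}
m_\lambda(q)=\E(1-\Xi_q)_+^2\in[0,1]\;.
\end{equation}

We first pass to the limit in Eq.~(\ref{Y}). The terms of $Y_\eta$ with $|k|\le k_0$ form a bounded continuous function. The terms with $|\xi_k|>a$ contribute at most $4\eta/a$ in expectation, because $P_{2\eta}\le(4\eta/a)P_a$ there. Any other term requires $\min(\xi_{k_0},-\xi_{-k_0})\le a$. By Eq.~(\ref{reg}) and the bound on $\E Y_\eta^2$, this event contributes $o(1)$ as $k_0\to\infty$, uniformly in $T$. Under $\Pi_\lambda$ we thus have
\begin{equation}\label{Ylimit}
\E Y_\eta=2\eta\int_0^\infty e^{-2\eta q}m_\lambda(q)\,dq\qquad(\eta>0)\;.
\end{equation}

Next we estimate $m_\lambda$. For large $q$, move the contour in Eq.~(\ref{m}) to $\re\theta=q^2$. The exponential is then at most $\exp[-\lambda^{-1}q^2\ln q+O(q^2)]$. So $m_\lambda$ and all its derivatives decay faster than any Gaussian.

For small $q$ we keep $\re\theta=1$. For $|v|\ge2$, the function $\Phi(v)-\ln v$ is bounded, and it remains so after applying any power of $v\partial_v$. Hence
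\begin{equation*}
\frac{q^2}\lambda\Phi\Big(\frac{\lambda\theta}{2\pi q}\Big)=-\frac{q^2}\lambda\ln q+O\big(q^2\ln(2|\theta|)\big)\;,
\end{equation*}
with the same error bound after applying powers of $q\partial_q$. The left side has nonnegative real part. Expanding the exponential and integrating against $e^\theta\theta^{-3}$, we get
\begin{equation}\label{smallq}
m_\lambda(q)=1+\frac{q^2}\lambda\ln q+\mathcal E(q)\;,\qquad|\mathcal E^{(j)}(q)|\le C_jq^{2-j}\quad(j\ge0)\;.
\end{equation}

These estimates show that the right side of Eq.~(\ref{R}) is entire and equals $1+\int_0^\infty m_\lambda'(q)\cos(qx)\,dq$. Its integral against $P_{2\eta}$ is the right side of Eq.~(\ref{Ylimit}). The measure $\E\sum_{k\ne0}\delta_{\xi_k}$ is even, by stationarity. An even measure is determined by its integrals against all $P_{2\eta}$, since these give the Stieltjes transform of its image under $x\mapsto x^2$. This proves Eq.~(\ref{R}), and expanding the sine gives the first line of Eq.~(\ref{asymp}).

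For $x\to+\infty$, insert in Eq.~(\ref{R}) a smooth cutoff equal to one near $q=0$. The error is smaller than any power of $1/x$. In Eq.~(\ref{smallq}), write $\ln q=-\ln x+\ln(qx)$. Integration by parts shows that the terms $1-\lambda^{-1}q^2\ln x$ contribute $1+2\ln x/(\lambda x^2)+O(x^{-2})$. For the remaining terms, split the integral smoothly at $q=1/x$. We bound the lower part directly and integrate the upper part by parts four times. Both contribute $O(x^{-2})$. This proves the second line of Eq.~(\ref{asymp}). The statements about $S_\lambda$ follow by Fourier inversion and from $m_\lambda'(0)=0$. \qed

\subsection{Density of the NESS on small scales}\label{sec:density}

We return to the stationary resetting gas, with any $\beta\ge1$. Put
\begin{equation}
G_t(z)=\sum_{i=1}^N\frac1{z-x_i(t)}\;,\qquad g(z)=\sqrt N\,\varphi(z/\sqrt N)\;,\qquad\Lambda=\lceil\ln^5N\rceil\;.
\end{equation}
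On the positive axis we write $g=v-i\pi\rho_N$. Equation~(\ref{phi}) gives $gg'+g=N/z$. For $|z|\ge\epsilon\sqrt N/8$ and $x\ge\epsilon\sqrt N/8$, it also gives
\begin{equation}\label{gbounds}
|g(z)|\le\frac{CN}{|z|}\;,\qquad|g'(z)|\le\frac{CN}{|z|^2}\;,\qquad(v\rho_N)'=-\rho_N\;,\qquad
\Big|\frac{\rho_N'(x)}{\rho_N(x)}\Big|=\frac N{x|g(x)|^2}\le\frac{Cx}N\;.
\end{equation}

We need two more properties of $g$. First, $\varrho$ is a mixture of centered uniform densities, so $\re g(z)$ has the sign of $\re z$. Hence $\re(zg)\ge0$, and $1+g'=N/(zg)$ has nonnegative real part. Second, integrating Eq.~(\ref{phi}) gives $\varphi^2/2=\ln z-\int\ln(z-y)\varrho(y)\,dy$, which is $\ln z+O(1)$ as $z\to0$. So there is a constant $0<c<\epsilon/8$ such that
\begin{equation}\label{triangle}
-\im g>|\re g|+3\sqrt N\qquad\text{on}\quad\mathcal T=\{\im z>0,\ |\re z|+\im z\le c\sqrt N\}\;.
\end{equation}
We call a probability {\it overwhelming} if it is $1-O(N^{-k})$ for every $k$.

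\begin{lemma}\label{lem:local}
With overwhelming probability,
\begin{equation}\label{locallaw}
|G_t(z)-g(z)|\le\Lambda\Big(1+\frac1{\im z}\Big)
\end{equation}
for all $t\in[-N^2,0]$ and all $z$ with $\re z\ge\epsilon\sqrt N/4$, $\im z\ge\Lambda/\sqrt N$ and $|z|\le N$.
\end{lemma}

\begin{proof}
{\it Step 1: two preliminary bounds.} By Eq.~(\ref{expdrift}), the drift of $\Psi=\sum_i\cosh(x_i/\sqrt N)$, including resets, is at most $N-\Psi/4$. Hence $\E\Psi\le4N$ in the NESS, and $\Psi_t-Nt$ is a supermartingale. With overwhelming probability, all particles then stay within $\sqrt N\ln^2N$ of the origin during $[-2N^2,0]$. We stop all processes if this fails.

Next, suppose that a complex process satisfies $d\Delta=-\alpha\Delta\,dt+\gamma\,dt+d\mathcal M$, where $\re\alpha\ge0$ and $\mathcal M$ is a martingale. Suppose that $\int|\gamma|\,dt$, $\langle\mathcal M\rangle^{1/2}$ and the jumps of $\mathcal M$ are all at most $V$. By It\^o's formula, $\cosh(|\Delta|/V)\exp(-\int|\gamma|\,dt/V-C\langle\mathcal M\rangle/V^2)$ is a supermartingale. So, with overwhelming probability,
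\begin{equation}\label{mart}
\sup_t|\Delta_t|\le|\Delta_{\rm initial}|+V\ln^2N\;.
\end{equation}

{\it Step 2: one characteristic.} Fix $\eta_*\ge\Lambda/(4\sqrt N)$. Solve $\dot z_t=G_t(z_t)$ from time $-2N^2$, starting at a given point with $N\le\im z\le N^2$. We stop when the height $\eta_t=\im z_t$ reaches $\eta_*$. Note that $\kappa_t:=\sum_i|z_t-x_i|^{-2}=-\dot\eta_t/\eta_t$.

At fixed $z$, the drift of $G_t(z)$ is $-GG'+(\frac1\beta-\frac12)G''+N/z-G$. Hence $\Delta_t=G_t(z_t)-g(z_t)$ satisfies
\begin{equation*}
d\Delta=-\big(1+g'(z_t)\big)\Delta\,dt+\Big(\frac1\beta-\frac12\Big)G''\,dt+d\mathcal M\;,\qquad
\frac{d\langle\mathcal M\rangle}{dt}\le2(1+\eta_t^{-2})\kappa_t+\frac{2N}{|z_t|^2}\;.
\end{equation*}
Initially $|\Delta|\le2$. The jumps are at most $2/\eta_*$, and $|G''|\le2\kappa_t/\eta_t$. Moreover, $\int\kappa_t\,dt\le C\ln N$, and $\int\kappa_t\eta_t^{-j}dt\le\eta_*^{-j}$ for $j=1,2$.

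Outside $\mathcal T$ we have $N/|z_t|^2\le C\kappa_t\ln^4N$. Until $z_t$ enters $\mathcal T$, Eq.~(\ref{mart}) therefore gives
\begin{equation}\label{alongchar}
|\Delta_t|\le C\big(\ln^{5/2}N+1/\eta_*\big)\ln^2N\;,
\end{equation}
which is $o(\sqrt N)$.

Suppose that $z_t$ enters $\mathcal T$. As long as $|\Delta|\le\sqrt N$, Eq.~(\ref{triangle}) gives $-\im G>|\re G|+\sqrt N$. During this time $z_t$ stays in $\mathcal T$, and $\int N|z_t|^{-2}dt\le\sqrt N/\eta_*$. So Eq.~(\ref{mart}) applies with $V=C\sqrt{N/\Lambda}$, and shows that $|\Delta|$ remains $o(\sqrt N)$. With overwhelming probability, a characteristic that enters $\mathcal T$ thus stays there until it is stopped.

{\it Step 3: all points.} By a union bound, Step 2 holds simultaneously for all dyadic $\eta_*\le N$ and all starting points of a grid of mesh $N^{-7}$ in $\{|\re z|\le2N,\ N\le\im z\le N^2\}$.

Take $(t,z)$ as in the lemma, and run the flow backward to time $-2N^2$. This defines a univalent self-map of the upper half-plane. Along the backward trajectory $|\re z|\le N$, because $\re G$ has the sign of $\re z$ beyond the outermost particles. The height grows at a relative rate of at least $1/(8N)$ until it reaches $2N$, and its square grows at a rate of at most $2N$. The final height is thus between $2N$ and $N^2/2$.

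Since $|G'|\le\kappa$, the modulus of the derivative of the backward map is at least the ratio of the two heights, and so at least $N^{-3}$. By Koebe's quarter theorem, the image of the disk of radius $N^{-3}$ around $z$ contains a grid point. The characteristic issued from this point is within $N^{-3}$ of $z$ at time $t$. It is outside $\mathcal T$ at that time, so it has never entered $\mathcal T$. We apply Eq.~(\ref{alongchar}) with $\im z/4\le\eta_*\le\im z/2$. Since $|G'|$ and $|g'|$ are at most $N^2$ on the disk, Eq.~(\ref{locallaw}) follows.
\end{proof}

\subsection{Local statistics in the NESS}\label{sec:ness}

Lemma~\ref{lem:local} determines the density only where $\rho_N\gg\Lambda$, which excludes the front. We therefore follow the particles back to a region of high density. A {\it marker} is a solution of $\dot a_t=v(a_t)$ on $[-T,0]$. The next lemma shows that particles hardly move across markers.

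\begin{lemma}\label{lem:track}
Consider a marker that is determined by the positions at time $-T$, the resetting times and possibly an independent random choice. Let $\eta\le b<a_{-T}$, and assume that $T|v'|\le C$ within distance $b$ of the marker. At time $-T$, split the particles into a left group in $(-\infty,a_{-T}]$ and a right group in $[a_{-T},\infty)$. A particle joins the left group when it is reset. Let $E$ be the event that
\begin{equation*}
|G_t(x+i\eta)-v(x)|\le H\qquad\text{for }-T\le t\le0\text{ and }|x-a_t|\le b\;.
\end{equation*}
The probability that $E$ holds and some particle reaches distance $b$ on the wrong side of the marker is at most $CTH^2(TH+\eta)/b$.
\end{lemma}

\begin{proof}
Condition on the data that determine the marker. They are independent of the Brownian increments after time $-T$. Put $s_i=x_i-a_t$ if particle $i$ is on the wrong side, and $s_i=0$ otherwise. We stop when $\Psi=\sum_is_i^2$ reaches $b^2$ or the bound defining $E$ fails.

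Until then the right group stays on the positive axis, and hence to the right of the left group. It follows that $s_i-s_j\le x_i-x_j$ whenever $x_i>x_j$. Since $|\im G|\le H$, at most $CbH$ particles have $s_i\ne0$. Resets do not increase $\Psi$.

The force on particle $i$ is $\re G_t(x_i+i\eta)+\sum_{j\ne i}k(x_i-x_j)$, where $k(u)=\eta^2/[u(u^2+\eta^2)]$ is odd. The kernel $k$ and the It\^o term contribute to the drift of $\Psi$ at most
\begin{equation*}
2\sum_{x_i>x_j}(s_i-s_j)\,k(x_i-x_j)+2\sum_{i:\,s_i\ne0}1
\;\le\;2\sum_{i:\,s_i\ne0}\ \sum_{j=1}^N\frac{\eta^2}{(x_i-x_j)^2+\eta^2}\;\le\;Cb\,\eta H^2\;.
\end{equation*}
The rest of the drift is
\begin{equation*}
2\sum_is_i\big[\re G_t(x_i+i\eta)-v(a_t)\big]\le2H\sum_i|s_i|+\frac{C\Psi}T\le CbTH^3+\frac{C\Psi}T\;.
\end{equation*}
Initially $\Psi=0$. By Gr\"onwall's inequality, $\E\Psi\le CbTH^2(TH+\eta)$ for the stopped process. Markov's inequality at level $b^2$ gives the claim.
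\end{proof}

\head{Proof of Theorems~\ref{thm:front} and \ref{thm:crossover}.} Put $\rho=\rho_N(X_N)$, $\ell=L_N/\rho$ and $n=\Lambda^2$. By Eqs.~(\ref{tail}) and (\ref{range}), $N^{-(1-\epsilon)/2}\le\rho\le C\sqrt N$ for large $N$. Passing to a subsequence, we may assume that one of the following cases holds for all $N$:
\begin{equation*}
\text{(A)}\ \ \rho\ge\Lambda^4\;,\qquad\text{(B)}\ \ \Lambda^{-25}\le\rho<\Lambda^4\;,\qquad\text{(C)}\ \ \rho<\Lambda^{-25}\;.
\end{equation*}

{\it Step 1: the flow.} Along a marker, $\frac d{dt}\ln\rho_N(a_t)=-1-v'(a_t)$ by Eq.~(\ref{gbounds}). Consider the marker that ends at $X_N$, and let $\rho'$ be the density at its starting point.

In case (A) we take $T=\Lambda^7/\rho^2$. Then $T\to0$, the marker moves by $o(\sqrt N)$, and $\rho'\sim\rho$. In cases (B) and (C) we choose $T$ such that $\rho'=\Lambda^7$. Along this marker $a_t^2\ge(1-o(1))N\ln N$, so $|v'|\le C/\ln N$. Therefore $T\sim\ln(\Lambda^7/\rho)$. This is $O(\ln\ln N)$ in case (B) and less than $\ln N$ in case (C). Thus $T|v'|\le C$ in all cases, and $T|v'|\to0$ in cases (A) and (B).

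Let $\chi$ be the flow map from time $-T$ to time $0$, and let $W'=[X_N-\ell,X_N+2\ell]$. The markers that end in $W'$ stay within $C\ell$ of each other. Since $\ell X_N/N\to0$, Eq.~(\ref{gbounds}) shows that at each time they see the same density up to a factor $1+o(1)$. Hence, on $\chi^{-1}(W')$,
\begin{equation}\label{chi}
\chi'=(1+o(1))\,e^{-T}\rho'/\rho\;.
\end{equation}
This derivative is bounded above and below by positive constants. It tends to one in cases (A) and (B).

{\it Step 2: the configuration at time $-T$.} We work on the event of Lemma~\ref{lem:local}. Take any points $x\in\chi^{-1}(W')$ and any fixed $z$ in the upper half-plane. By Eqs.~(\ref{gbounds}) and (\ref{locallaw}),
\begin{equation*}
-\im G_{-T}(x+zn/\rho')=(1+o(1))\,\pi\rho'\;.
\end{equation*}
This says that the Poisson integrals of the measures $n^{-1}\sum_i\delta_{\rho'(x_i-x)/n}$ converge to one. These measures therefore converge vaguely to Lebesgue measure. Since the points $x$ were arbitrary, we obtain, uniformly in $\chi^{-1}(W')$,
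\begin{equation}\label{initial}
x_{(j+n)}(-T)-x_{(j)}(-T)=(1+o(1))\,n/\rho'\;.
\end{equation}
Let $K$ be a multiple of $n$ with $K\sim e^TL_N$. Let $\mathcal B$ consist of the $K+1$ consecutive particles that begin with the leftmost one in $\chi^{-1}(W_N)$. By Eqs.~(\ref{chi}) and (\ref{initial}), $\chi$ maps the two ends of $\mathcal B$ to within $o(\ell)$ of the ends of $W_N$. We call a particle a survivor if it is not reset during $[-T,0]$. These events are independent, and each has probability $e^{-T}$.

{\it Step 3: the particles in the window.} We apply Lemma~\ref{lem:track} with
\begin{equation*}
(\eta,H,b)=
\begin{cases}
(\Lambda^2/\rho,\ C\rho,\ \Lambda^{24}/\rho)&\text{in case (A)}\;,\\
(1,\ C\Lambda^7,\ \Lambda^{24})&\text{in cases (B) and (C)}\;.
\end{cases}
\end{equation*}
The event $E$ holds because $|G_t(x+i\eta)-v(x)|\le\Lambda(1+1/\eta)+C\eta+\pi\rho_N(x)$. In every case $b=o(\ell)$, and the failure probability is $O(1/\Lambda)$.

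Fix a small $\delta>0$. We use the four markers that end at distance $\delta\ell$ on either side of each end of $W_N$. The following statements then hold with probability tending to one.
\begin{itemize}
\item Every particle in $W_N$ at time $0$ is a survivor that started between the two outer markers.
\item Every survivor that started between the two inner markers ends in $W_N$.
\item The members of $\mathcal B$ stay on the positive axis until they are reset, so $\mathcal B$ is a block.
\item This block has survivors that started beyond each inner marker, so its final length is at least $(1-3\delta)\ell$.
\end{itemize}
Only $O(\delta L_N)$ survivors start between an inner marker and the adjacent outer one. Now let $\delta\to0$. The particles in $W_N$ and the survivors of $\mathcal B$ differ by $o(L_N)$ elements, and the final length is at least $\ell-o(\ell)$. We may thus compute $Q_N$ from a uniformly chosen survivor of $\mathcal B$.

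{\it Step 4: cases (A) and (B).} Multiply lengths by $\rho$ and times by $\rho^2$. The removal rate becomes $\lambda_N=\rho^{-2}$ and the duration becomes $\rho^2T$. We have $\rho_0=e^T\sim\rho'/\rho$ and $L\sim L_N$. We check the hypotheses of Proposition~\ref{prop:memory}.

Condition (a) holds because $\rho_0$, $\rho^2T$ and $\ln K$ are bounded by powers of $\ln N$. Condition (b) holds in case (A) because $\rho_0\to1$ and $n^3/(\rho^2T)=1/\Lambda$. It holds in case (B) because $n/\rho_0\le C/\Lambda$. Conditions (c) and (d) were proved in Steps 2 and 3. Hence
\begin{equation}\label{final}
d\big(Q_N,\Lat(\lambda_N,\rho^2T,K)\big)\to0\;.
\end{equation}
For $\beta=2$, Eqs.~(\ref{final}) and (\ref{star}) give $d(Q_N,\Pi_{\lambda_N})\to0$.

Now let $\beta\ge1$ and $X_N\le(1-\epsilon)X_*$. Then $\rho\ge N^{\epsilon/2}$ for large $N$, so we are in case (A). Moreover $\lambda_NK\rho^2T=K\Lambda^7/\rho^2\to0$. Equation~(\ref{final}) and Lemma~\ref{lem:eq} give $Q_N\to\Sigma_\beta$.

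{\it Step 5: case (C).} Here $ne^{-T}\to0$. Consider a fixed number of consecutive survivors around the chosen one. The differences of their initial ranks, multiplied by $e^{-T}$, converge to independent exponential variables of mean one. By Eqs.~(\ref{chi}) and (\ref{initial}), so do the gaps between the images under $\chi$ of their initial positions, multiplied by $\rho$.

For each of these survivors, apply Lemma~\ref{lem:track} to the marker that starts at its position. We do this twice, placing the particle once in each group. With probability tending to one, it ends within $b=o(1/\rho)$ of its marker. Hence $Q_N\to\Poi$ for every $\beta\ge1$.

Case (C) includes all $X_N\ge(1+\epsilon)X_*$, which completes the proof of Theorem~\ref{thm:front}. In this case $\lambda_N\to\infty$, so $\Pi_{\lambda_N}\to\Poi$ as well. This completes the proof of Theorem~\ref{thm:crossover}. \qed

\section{Conclusion}\label{sec:conclusion}

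With independent clocks, the competition between repulsion and resetting raised in Ref.~\cite{BMS} takes place on the microscopic scale, and its outcome depends on the position. In the untrapped gas with $\beta\ge1$, and in the range (\ref{range}), the window-averaged statistics are ${\rm Sine}_\beta$ below $X_*$ and Poissonian above it. For $\beta=2$ the front between these regions is described by the processes $\Pi_\lambda$, whose pair correlation is given by Eqs.~(\ref{R}) and (\ref{m}).

Several questions remain open. The closed hierarchy uses $\beta=2$, and we have not constructed the crossover for other values of $\beta$. Theorem~\ref{thm:crossover} shows that the spacing distribution has a limit in the front, but we have no formula for it. Our proofs also do not cover $\beta<1$, the trapped gas, or the statistics at a fixed position without averaging over a window.

\appendix

\section{The closed hierarchy at $\beta=2$}\label{App}

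We prove Eq.~(\ref{hierarchy}) for $p$ particles. Let $\mathcal V(x)=\prod_{i<j}(x_j-x_i)$. This function is harmonic, so the generator can be written as $\mathcal Lf=\frac12\mathcal V^{-1}\sum_i\partial_{x_i}^2(\mathcal Vf)$. Put
\begin{equation}
Z=\prod_{i=1}^p\frac{(x_i-z_1)(x_i-z_2)}{(x_i-w_1)(x_i-w_2)}\;,\qquad
\mathcal C=\frac{(z_1-z_2)(w_1-w_2)}{\prod_{a,b}(z_a-w_b)}\;.
\end{equation}
Up to a sign, $\mathcal V\mathcal CZ$ is the Cauchy--Vandermonde determinant with rows
\begin{equation*}
\Big(1,\ \xi,\ \dots,\ \xi^{p-1},\ \frac1{\xi-w_1},\ \frac1{\xi-w_2}\Big)\;,\qquad\xi\in\{x_1,\dots,x_p,z_1,z_2\}\;.
\end{equation*}
The operator $\sum_\xi\partial_\xi^2$ acts on this determinant one column at a time. A polynomial column becomes a multiple of an earlier column and contributes zero. On the last two columns, $\partial_\xi^2$ acts as $\partial_{w_b}^2$. This gives the diffusion equation known from the supersymmetric method \cite{Guhr},
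\begin{equation}\label{susy}
\mathcal L(\mathcal CZ)=\tfrac12\big(\partial_{w_1}^2+\partial_{w_2}^2-\partial_{z_1}^2-\partial_{z_2}^2\big)(\mathcal CZ)\;.
\end{equation}

Write $w_{1,2}=\omega\pm w$ and $z_{1,2}=\zeta\pm z$, with $\omega$ real and $\im w>0$. The operator on the right becomes
\begin{equation*}
\tfrac14(\partial_w^2-\partial_z^2)+\tfrac14(\partial_\omega+\partial_\zeta)(\partial_\omega-\partial_\zeta)\;.
\end{equation*}
We set $\zeta=\omega$ and integrate over $\omega$. The second term is the total derivative of a function with equal limits at $\pm\infty$, so it drops out. With $s=w^2-z^2$, we have at $\zeta=\omega$
\begin{equation*}
\mathcal C=\frac{4zw}{s^2}=\frac1{(w-z)^2}-\frac1{(w+z)^2}\;,\qquad Z=\sum_{n\ge0}s^ne_n\;.
\end{equation*}
Here $e_n$ is the $n$-th elementary symmetric function of the variables $1/[(x_i-\omega)^2-w^2]$. The function $\mathcal C$ is annihilated by $\partial_w^2-\partial_z^2$, so we may discard the term $n=0$. Putting $u_n(w)=w\int e_n\,d\omega$, we obtain
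\begin{equation}\label{wave}
\Big[\mathcal L-\tfrac14(\partial_w^2-\partial_z^2)\Big]\sum_{n\ge1}z\,s^{n-2}u_n(w)=0\;.
\end{equation}

Direct differentiation gives
\begin{equation*}
\tfrac14(\partial_w^2-\partial_z^2)\big[z\,s^mu(w)\big]=z\Big[\tfrac14s^mu''+m\,s^{m-1}(w\partial_w+m+1)u\Big]\;.
\end{equation*}
Comparing powers of $s$ in Eq.~(\ref{wave}), we find
\begin{equation}\label{uhier}
\mathcal Lu_n=\tfrac14u_n''+(n-1)(w\partial_w+n)\,u_{n+1}\;.
\end{equation}

Finally, take $w=i\eta$ and $n\ge2$. Equation~(\ref{An}) reads
\begin{equation*}
u_n(i\eta)=\frac{i\,(2\pi)^n}{2\,n!\,(n-2)!}\int_0^\infty e^{-2\eta q}q^{n-2}M_n(q)\,dq\;.
\end{equation*}
Under this Laplace transform, $\frac14\partial_w^2$ becomes multiplication by $-q^2$, and $w\partial_w$ becomes the operator $f\mapsto-\partial_q(qf)$. In particular, $w\partial_w+n$ sends $q^{n-1}M_{n+1}$ to $-q^n\partial_qM_{n+1}$. All these functions grow at most polynomially in $q$. By uniqueness of the Laplace transform, Eq.~(\ref{uhier}) is Eq.~(\ref{hierarchy}). \qed

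\begin{thebibliography}{99}
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{VV} B. Valk\'o and B. Vir\'ag, {\it Continuum limits of random matrices and the Brownian carousel}, Invent. Math. {\bf 177}, 463 (2009).
\bibitem{Dyson} F. J. Dyson, {\it A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. {\bf 3}, 1191 (1962).
\bibitem{BEYY} P. Bourgade, L. Erd\H{o}s, H.-T. Yau and J. Yin, {\it Fixed energy universality for generalized Wigner matrices}, Comm. Pure Appl. Math. {\bf 69}, 1815 (2016).
\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau, {\it Fixed energy universality of Dyson Brownian motion}, Adv. Math. {\bf 346}, 1137 (2019).
\bibitem{EM} M. R. Evans and S. N. Majumdar, {\it Diffusion with stochastic resetting}, Phys. Rev. Lett. {\bf 106}, 160601 (2011).
\bibitem{BLMS} M. Biroli, H. Larralde, S. N. Majumdar and G. Schehr, {\it Extreme statistics and spacing distribution in a Brownian gas correlated by resetting}, Phys. Rev. Lett. {\bf 130}, 207101 (2023).
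\bibitem{BMS} M. Biroli, S. N. Majumdar and G. Schehr, {\it Resetting Dyson Brownian motion}, arXiv:2503.14733.
\bibitem{MR} A. Miron and S. Reuveni, {\it Diffusion with local resetting and exclusion}, Phys. Rev. Research {\bf 3}, L012023 (2021).
\bibitem{Bressloff} P. C. Bressloff, {\it Global density equations for interacting particle systems with stochastic resetting: from overdamped Brownian motion to phase synchronization}, arXiv:2401.03501.
\bibitem{batch} G. de Mauro, S. N. Majumdar and G. Schehr, {\it Tuning the strength of emergent correlations in a Brownian gas via batch resetting}, arXiv:2601.20077.
\bibitem{AMP} G. Akemann, S. N. Majumdar and P. P\"a{\ss}ler, {\it A tridiagonal matrix-valued process with stochastic resetting for arbitrary Dyson index $\beta>0$}, arXiv:2605.26945.
\bibitem{Pandey} A. Pandey, Chaos Solitons Fractals {\bf 5}, 1275 (1995).
\bibitem{Guhr} T. Guhr, Phys. Rev. Lett. {\bf 76}, 2258 (1996); Ann. Phys. (N.Y.) {\bf 250}, 145 (1996).
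\bibitem{KS} H. Kunz and B. Shapiro, {\it Transition from Poisson to Gaussian unitary statistics: the two-point correlation function}, Phys. Rev. E {\bf 58}, 400 (1998). Equation numbers refer to arXiv:cond-mat/9802263.
\bibitem{BP} O. Bohigas and M. P. Pato, {\it Missing levels in correlated spectra}, Phys. Lett. B {\bf 595}, 171 (2004).
\bibitem{Tsai} L.-C. Tsai, {\it Infinite dimensional stochastic differential equations for Dyson's model}, Probab. Theory Relat. Fields {\bf 166}, 801 (2016).
\bibitem{HL} J. Huang and B. Landon, {\it Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Relat. Fields {\bf 175}, 209 (2019).
\bibitem{vSW} P. von Soosten and S. Warzel, {\it Random characteristics for Wigner matrices}, Electron. Commun. Probab. {\bf 24} (2019).
\bibitem{BBLS} S. T. Belinschi, M. Bo\.zejko, F. Lehner and R. Speicher, {\it The normal distribution is $\boxplus$-infinitely divisible}, Adv. Math. {\bf 226}, 3677 (2011).
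\bibitem{HU} T. Hasebe and Y. Ueda, {\it On the free L\'evy measure of the normal distribution}, arXiv:2303.13926. See Theorems 1.4, 1.5 and 2.8, Remark 3.1 and Lemma 3.2; their function $h$ is $\pi\varrho$.
\bibitem{NV} J. Najnudel and B. Vir\'ag, {\it Uniform point variance bounds in classical beta ensembles}, Random Matrices Theory Appl. {\bf 10}, 2150033 (2021).
\end{thebibliography}

\end{document}
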